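\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,fullpage,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Swap}{\mathrm{SwapRegret}}

\title{Which Hidden Games Can Be Learned?\\ A Dimension for Swap Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the hidden game problem, a few unknown actions dominate the rest of an enormous action set, and this makes swap regret tractable. We determine which hidden structures have this effect. Let an arbitrary game $B$ be concealed among $N$ actions, the others being dominated by actions of $B$. We introduce the \emph{evasion dimension} of $B$ and prove that it characterizes the number of rounds needed for average swap regret $\eps$. The upper bound is attained by one deterministic algorithm that knows nothing about $B$. The lower bound holds even for algorithms designed for $B$. It follows that a class of hidden games can be learned in $\poly(\log N,1/\eps)$ rounds if and only if its games have polynomially small sets of \emph{local} best responses. This condition covers hidden sets that depend on the opponent's strategy, and the guarantee tolerates random rewards.
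\end{abstract}

\section{Introduction}

Low swap regret leads learning agents to correlated equilibrium, but it is expensive when actions are sentences or arguments. With $N$ actions, average swap regret $\eps$ takes a number of rounds that is either polynomial in $N$ or exponential in a power of $1/\eps$ \citep{dagan,peng}. Motivated by AI debate, \citet{bgh} proposed a way out. If an unknown set of $r$ actions always earns more than all others, then $\poly(r,1/\eps)$ rounds suffice. They note that this assumption is restrictive, since the good arguments may depend on what the opponent says. They also note that swap regret lacks a counterpart of the Littlestone dimension, which would tell us what to assume instead. We therefore ask:
\textit{Which hidden structures make swap regret tractable, and can a learner exploit them without being told which one is present?}

We allow the hidden game to be any game $B$, of any size. Its actions sit at unknown places among $N$ actions, and every other action is weakly dominated by one of them. Let $T_\eps(B,N)$ be the number of rounds that the best algorithm for $B$ needs to reach swap regret $\eps T$. Our contributions are as follows.

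\begin{itemize}
\item \textbf{A dimension.} A sequence of opponent strategies is \emph{$(q,\gamma)$-evasive} if no action is a $\gamma$-best response to a mixture from each of $q+1$ disjoint time intervals. The evasion dimension $\ev_B(q,\gamma)$ is the length of the longest such sequence. It bounds $T_\eps(B,N)$ from both sides, for every $B$.

\item \textbf{A universal algorithm.} The upper bound comes from a single algorithm whose only inputs are $N$ and the accuracy.

\item \textbf{Hidden sets are necessary.} Polynomial rates are possible exactly when a polynomially small set contains a local best response to every opponent strategy (Theorem~\ref{thm:poly}). Here ``local'' means that each action is compared only with a short list of alternatives. In that case the running time can also be made $\poly(\log N,1/\eps)$, given a smooth optimization oracle for clipped rewards and an oblivious opponent (Theorem~\ref{thm:eff}).

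\item \textbf{Opponent-dependent hidden sets.} If every mixed strategy of the opponent has at most $r$ replies within a constant of the best, then $(\log N/\eps)^{O(r)}$ rounds suffice, and the exponent must be linear in $r$ (Proposition~\ref{prop:dependent}).
\end{itemize}

\begin{theorem}[Theorem~\ref{thm:main}, informal]
For every game $B$ with at most $\sqrt N$ actions,
\[
\ev_B(q_-,5\eps)\;<\;T_\eps(B,N)\;\le\;\ev_B(q_+,\eps/11)\cdot\poly(\log N,1/\eps),
\]
where $q_-\approx\log N/\log(1/\eps)$ and $q_+\approx\eps^{-2}\log^2N$. Once $\log N$ exceeds a fixed polynomial in $1/\eps$ and the logarithm of the size of $B$, the universal algorithm reaches accuracy $\eps$ within $T_{\eps/55}(B,N)^{O(1)}$ rounds.
\end{theorem}

\begin{table}[h]
\centering\small
\begin{tabular}{l|c|c|c}
 & structure & rounds & lower bound for each game\\\hline
\citet{bm} & none & $N\log N/\eps^2$ & $\times$\\
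\citet{dagan} & none & $(\log N/\eps)^{O(1/\eps)}$ & $\times$\\
\citet{full} & known embedding in $\mathbb R^d$ & $(1/\eps)^{O(d)}$ & $\times$\\
\citet{bgh} & $r$ dominant actions & $r^3\log r/\eps^2$ & $\times$\\
\textbf{Theorem~\ref{thm:main}} & any hidden game $B$ & $\ev_B\cdot\poly(\log N/\eps)$ & $\checkmark$
\end{tabular}
\caption{Rounds sufficient for swap regret $\eps T$.}
\end{table}

\subsection{Related Work}

\paragraph{Swap regret in large games.}
\citet{dagan} and \citet{peng} showed that $(\log N/\eps)^{O(1/\eps)}$ rounds always suffice. The former also showed that finite Littlestone dimension gives sublinear swap regret. That dimension is at most $\log_2N$, so it does not separate polynomial rates from exponential ones. Both papers, and \citet{efg}, prove lower bounds for specially constructed games. The worst-case bound $(\log N)^{\Omega(1/\eps)}$ is due to Zou, as reported by \citet{tang}. Our lower bound applies to every hidden game.

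\paragraph{Structured games.}
Polynomial rates are known for games with a given low-dimensional embedding \citep{full} and for convex losses on an interval \citep{hsw}. Other work restricts the deviations \citep{linear} or adapts to their complexity \citep{lu}. The closest work is that of \citet{bgh}, which builds on \citet{chen}. For external regret, adaptation to unknown structure was studied by \citet{gofer} and \citet{lowrank}, and oracle algorithms for Littlestone classes by \citet{assos}. We know of no earlier game-by-game characterization of swap regret rates.

\paragraph{Techniques.}
Our algorithm gives each action its own external-regret learner, as in \citet{bm}, and updates these learners lazily, as in \citet{dagan} and \citet{peng}. Its doubling rule comes from online set cover \citep{cover}. The lower bound uses copies of an action that look identical until most of them fail. Related devices appear in branching experts \citep{gofer} and in the hidden tests that \citet{tang}, following Zou, uses for calibration. The efficient version uses the online greedy method of \citet{sg}.

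\section{Preliminaries and Setting}

\paragraph{Repeated games.}
A game is a matrix $A$ with entries in $[0,1]$, giving the learner's rewards. Its $N\ge2$ rows are the \emph{actions}. In round $t$ the learner picks $x_t\in\Delta_N$ and the opponent picks a distribution $y_t$ over columns. The learner then sees $y_t$ and the reward vector $\ell_t=Ay_t$. The learner is not given $A$. Its swap regret is
\[
\Swap_T=\sum_{a}\max_{a'}\sum_{t=1}^T x_t(a)\big(\ell_t(a')-\ell_t(a)\big).
\]
If all players have swap regret at most $\eps T$, their average play is an $\eps$-correlated equilibrium.

Let $K(A)$ be the convex hull of the columns of $A$. For a vector $v$ and a mixed strategy $z$, write $v(z)=z^\top v$. An action $a$ is a \emph{$\gamma$-best response} to $v$ if $v(a)>\max v-\gamma$. We use one standard regret bound, for entropic regularization.

\begin{fact}[{\citealp[Chapter 5]{hazan}}]\label{fact:hedge}
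Let $P\subseteq\Delta_N$ be nonempty, closed and convex, let $H$ be the entropy, and let $n\ge8\delta^{-2}\ln N$. \emph{Hedge on $P$} plays $x_i=\arg\max_{x\in P}\{\frac\delta4\sum_{j<i}g_j(x)+H(x)\}$. On any sequence of at most $n$ gain vectors $g_i\in[-1,1]^N$, its regret against every point of $P$ is at most $\delta n$.
\end{fact}

\subsection{Hiding an arbitrary game}

\begin{definition}
A game $A$ \emph{hides} $B$ if there are an injection $\iota$ from the rows of $B$ to those of $A$, and a map $\kappa$ from the columns of $A$ onto those of $B$, such that
\[
A(\iota(a),j)=\tfrac12\big(1+B(a,\kappa(j))\big)\quad\text{for all }a,j,
\]
and every row of $A$ is entrywise at most some row $\iota(a)$.
\end{definition}

The model of \citet{bgh} is $A_0+\rho A_1$, where $A_0$ indicates the rows of a set $R$, the game $A_1$ is arbitrary, and $\rho<1$. Half of this matrix hides the restriction of $\rho A_1$ to $R$. Our definition also allows a flawed argument to do as well as a sound one until the opponent exposes the flaw.

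\begin{problem}
Let $T_\eps(B,N)$ be the least $T\ge1$ for which some randomized algorithm has $\E\,\Swap_T\le\eps T$ in every $N$-row game that hides $B$, against every oblivious opponent. The algorithm may depend on $B$. Determine $T_\eps(B,N)$ for every $B$.
\end{problem}

\subsection{The evasion dimension}

Given vectors $v_1,\dots,v_S$, we say that an action $a$ is \emph{$\gamma$-dominated on} $I\subseteq[S]$ if some mixed strategy $z$ has $v_t(z)\ge v_t(a)+\gamma$ for all $t\in I$.

\begin{definition}
The sequence $v_1,\dots,v_S$ is \emph{$(q,\gamma)$-evasive} if every action $a$ has a set $C_a\subseteq[S]$ of at most $q$ \emph{cuts} such that $a$ is $\gamma$-dominated on every interval that avoids $C_a$. The \emph{evasion dimension} $\ev_B(q,\gamma)$ is the greatest length of a $(q,\gamma)$-evasive sequence in $K(B)$.
\end{definition}

By the minimax theorem, $a$ fails to be $\gamma$-dominated on $I$ exactly when it is a $\gamma$-best response to some mixture of $(v_t)_{t\in I}$. A family of intervals can be pierced by $q$ points exactly when it has no $q+1$ disjoint members. The definition therefore agrees with the one in the introduction. That form also shows that subsequences of evasive sequences are evasive.

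\begin{fact}\label{fact:basic}
(a) If $R$ contains a $\gamma$-best response to every $v\in K(B)$, then $q\le\ev_B(q,\gamma)\le q|R|$.
(b) If $A$ hides $B$, then $\ev_A(q,\gamma)\le\ev_B(q,2\gamma)$.
\end{fact}
\begin{proof}
(a) Every sequence of length $q$ is evasive. In any evasive sequence, each index is a cut of some $a\in R$.
(b) On the rows $\iota(a)$, the vector $Ay$ equals $(1+By')/2$, where $y'$ is the image of $y$ under $\kappa$. Its maximum is attained on these rows. So $a$ is a $2\gamma$-best response to $By'$ exactly when $\iota(a)$ is a $\gamma$-best response to $Ay$.
\end{proof}

\section{Swap Regret Minimization without Knowing the Game}\label{sec:upper}

Fix $\delta\in(0,1]$ and set
\begin{equation}\label{eq:params}
n=\lceil32\,\delta^{-2}\ln(2N/\delta)\rceil,\qquad q_+=\lceil6n\log_2N\rceil .
\end{equation}
Algorithm~\ref{alg} runs in epochs of $n$ rounds. Each action $a$ has a \emph{challenger} $z_a$, which is a rarely updated guess at its best replacement. It also has a \emph{capacity} $w(a)$, which caps its probability. Within an epoch the algorithm looks for actions that their challengers do not beat. If these actions have too little capacity, the epoch is a \emph{miss} and their capacities double.

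\begin{algorithm}[h]
\caption{Swap regret minimization with capacities}\label{alg}
\begin{algorithmic}[1]
\STATE For each $a$: set $w(a)\gets1/N$, start a copy $\mathcal H_a$ of Hedge on $\Delta_N$, and set $(g_a,m_a)\gets(0,0)$. The challenger $z_a$ is always the current output of $\mathcal H_a$.
\FOR{each epoch}
\STATE Start a new copy $\mathcal B$ of Hedge on $P=\{x\in\Delta_N:x\le w\}$.
\FOR{each of the $n$ rounds $t$ of the epoch}
\STATE Play the output $x_t$ of $\mathcal B$ and observe $\ell_t$. Feed $\mathcal B$ the gain vector $a\mapsto\ell_t(a)-\ell_t(z_a)$.
\STATE For each $a$, add $x_t(a)\ell_t$ to $g_a$ and $x_t(a)$ to $m_a$.
\ENDFOR
\STATE Let $v$ be the average of $\ell_t$ over the epoch, and $G=\{a:v(z_a)<v(a)+\delta\}$. The epoch is a \emph{miss} if $\sum_{a\in G}w(a)<1$.
\FOR{each action $a$}
\STATE If $m_a\ge nw(a)$: feed $g_a/(2nw(a))$ to $\mathcal H_a$ and reset $(g_a,m_a)$.
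\STATE If $\mathcal H_a$ has been fed $n$ times, or if the epoch is a miss and $a\in G$: double $w(a)$, restart $\mathcal H_a$, and reset $(g_a,m_a)$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
In every game $A$, against every adaptive opponent and for every $T$, Algorithm~\ref{alg} has
\[
\Swap_T\le11\delta T+10\delta n^2\,\ev_A(q_+,\delta).
\]
\end{theorem}

The proof has two steps: regret is controlled by the misses, and the misses form an evasive sequence. Both steps hold for arbitrary $\ell_t\in[0,1]^N$. Let $M$ be the number of misses and $W=\sum_aw(a)$ the total capacity at time $T$. A \emph{stage} of $a$ is a maximal period during which $w(a)$ is constant.

\begin{lemma}[Regret from misses]\label{lem:regret}
$\Swap_T\le4\delta n^2W+2\delta T+n(M+1)$, and $W\le1+M+T/n^2$.
\end{lemma}
\begin{proof}
Let $z_{a,t}$ be the challenger of $a$ in round $t$. Then
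\[
\Swap_T=\sum_a\max_{a'}\sum_tx_t(a)\big(\ell_t(a')-\ell_t(z_{a,t})\big)+\sum_t\sum_ax_t(a)\big(\ell_t(z_{a,t})-\ell_t(a)\big).
\]
An epoch starts with $m_a<nw(a)$ and adds at most $nw(a)$ to $m_a$. Hence $g_a/(2nw(a))$ always lies in $[0,1]^N$. In one stage, the vectors fed to $\mathcal H_a$ and any unfed remainder number at most $n$. By Fact~\ref{fact:hedge}, the stage contributes at most $2nw(a)\cdot\delta n$ to the first sum. Capacities double between stages, so the first sum is at most $4\delta n^2W$.

In a complete epoch that is not a miss, $P$ contains a distribution supported on $G$. Its total gain in the epoch is at least $-\delta n$. By Fact~\ref{fact:hedge}, the epoch contributes at most $2\delta n$ to the second sum. A miss or a final incomplete epoch contributes at most $n$.

The total capacity starts at $1$, and the doublings caused by one miss add less than $1$. Any other doubling adds $w(a)$ and ends a stage in which $\sum_tx_t(a)\ge n^2w(a)$. These doublings add at most $T/n^2$ in all.
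\end{proof}

\begin{lemma}[Misses are evasive]\label{lem:misses}
We always have $M+1\le N^2$. If $T\le n^2N^2$, then the averages $v$ of the missed epochs form a $(q_+,\delta)$-evasive sequence.
\end{lemma}
\begin{proof}
If $a\in G$ in a miss, then $w(a)<1$ and $w(a)$ doubles. This happens at most $\lceil\log_2N\rceil\le N-1$ times for each $a$. The set $G$ always contains a maximizer of $v$, so $M\le N(N-1)$.

If $T\le n^2N^2$, then $w(a)\le W\le2N^2$. So $a$ has at most $2+3\log_2N\le5\log_2N$ stages. The epochs thus split into at most $5n\log_2N$ periods on which $z_a$ is constant. Let $C_a$ consist of the first miss in each period, together with all misses in which $a\in G$. Then $|C_a|\le q_+$. An interval of misses that avoids $C_a$ lies within one period, and each of its averages satisfies $v(z_a)\ge v(a)+\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $\delta n\ge1$, Lemma~\ref{lem:regret} gives $\Swap_T\le6\delta T+5\delta n^2(M+1)$. If $T>n^2N^2$, this is at most $11\delta T$. Otherwise $M\le\ev_A(q_+,\delta)$, because epoch averages lie in $K(A)$. Finally, $\ev_A(q_+,\delta)\ge1$.
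\end{proof}

\begin{remark}[Random rewards]
Suppose that $\ell_t\in[0,1]^N$ is random, with mean $Ay_t$ given the past and $y_t$. By the Azuma--Hoeffding inequality, an epoch average is more than $\delta/4$ away from the average of its means, in some coordinate, with probability at most $2Ne^{-n\delta^2/8}\le1/n$. In expectation there are at most $T/n^2$ such epochs. For $T\le n^2N^2$, the means of the other misses are $(q_+,\delta/2)$-evasive. So Theorem~\ref{thm:upper} holds in expectation with $\ev_A(q_+,\delta/2)$.
\end{remark}

\begin{remark}[External regret in all games]
Given $T$, switch permanently to ordinary Hedge if the external regret ever exceeds $21\delta T$. The external regret is then at most $21\delta T+O(\sqrt{T\log N})$ in every game. If $T\ge n^2\ev_A(q_+,\delta)$, the switch never happens, because swap regret bounds external regret.
\end{remark}

\section{Characterizing Swap Regret in Hidden Games}

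Every evasive sequence gives a lower bound, even against a learner that knows the sequence in advance. We give each action many copies, and at each cut most of the surviving copies fail. Whichever copy the learner plays will probably fail at the next cut. It can therefore be swapped to the strategy that dominates it on the current interval.

\begin{theorem}\label{thm:lower}
Let $B$ have $N_0$ rows, let $\gamma\in(0,1]$, and suppose $N\ge N_0\lceil4/\gamma\rceil^q$ and $1\le T\le\ev_B(q,\gamma)$. There are a distribution over $N$-row games hiding $B$ and a fixed opponent sequence for which every algorithm has $\E\,\Swap_T\ge\gamma T/4$.
\end{theorem}
\begin{proof}
Let $v_t=By_t$, $t\in[T]$, be $(q,\gamma)$-evasive with cut sets $C_a$. Put $D=\lceil4/\gamma\rceil$ and $c_a(t)=|C_a\cap[t]|$. For $0\le i\le|C_a|$, the set $\{t\notin C_a:c_a(t)=i\}$ is a possibly empty interval. Let $z_{a,i}$ be a strategy that $\gamma$-dominates $a$ on it.

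\emph{The game.} The rows are the pairs $(a,\sigma)$ with $\sigma\in[D]^{|C_a|}$, padded to $N$ rows by zero rows. Draw an independent uniform secret $\sigma_a\in[D]^{|C_a|}$ for each $a$. Let $J(a,\sigma)$ be the length of the longest common prefix of $\sigma$ and $\sigma_a$. Call $(a,\sigma)$ \emph{alive at $t$} if $J(a,\sigma)\ge c_a(t)$. Padding rows are never alive. The columns are the pairs $(j,t)$, where $j$ is a column of $B$ and $t\in[T]$. Set
\[
A\big((a,\sigma),(j,t)\big)=\tfrac12\big(1+B(a,j)\big)\cdot\mathbf 1[(a,\sigma)\text{ is alive at }t].
\]
The row $\iota(a)=(a,\sigma_a)$ is always alive, so $A$ hides $B$. In round $t$ the opponent plays $(j,t)$ with probability $y_t(j)$.

\emph{The deviation.} Swap $(a,\sigma)$ to $z_{a,J(a,\sigma)}$, played on the rows $\iota(\cdot)$. Swap padding rows to any row $\iota(a)$. Swapping to mixed strategies gains no more than the best pure swap, so the gain of this deviation is at most the swap regret. Every replacement earns at least $1/2$ in every round.

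Fix $t$. Condition on the learner's coins and on the first $c_a(t-1)$ symbols of each secret $\sigma_a$. These determine $\ell_1,\dots,\ell_{t-1}$, and hence $x_t$. A row that is not alive at $t-1$ earns $0$ in round $t$, so its swap gains at least $1/2$.

Now let $(a,\sigma)$ be alive at $t-1$. With conditional probability at least $1-1/D$ we have $J(a,\sigma)=c_a(t-1)$. On this event there are two cases.
\begin{itemize}
\item If $t\in C_a$, the row earns $0$ and its swap gains at least $1/2$.
\item If $t\notin C_a$, the row is swapped to $z_{a,c_a(t)}$, which gains at least $\gamma/2$.
\end{itemize}
Off this event the swap loses at most $1/2$. So every row has conditional expected gain at least $\gamma/2-1/D\ge\gamma/4$. Average over $x_t$ and sum over $t$.
\end{proof}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Let $B$ have $N_0$ rows, and let $N\ge N_0^2$ and $0<\eps\le1/5$. Take $n$ and $q_+$ from \eqref{eq:params} with $\delta=\eps/21$. Put $q_-=\lfloor\ln N/(2\ln(1/\eps))\rfloor$ and $\overline T=n^2\,\ev_B(q_+,\eps/11)$.
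\begin{enumerate}
\item[(a)] Algorithm~\ref{alg} has swap regret at most $\eps T$ for all $T\ge\overline T$ in every $N$-row game hiding $B$, and
\[
\ev_B(q_-,5\eps)<T_\eps(B,N)\le\overline T .
\]
\item[(b)] There is an absolute constant $C$ such that, if $\ln N\ge C(\ln(2N_0)/\eps)^8$ and $q=\lceil\sqrt{\ln N}\,\rceil$, then
\[
\ev_B(q,5\eps)<T_\eps(B,N)\le\overline T\le\ev_B(q,\eps/11)^C\le T_{\eps/55}(B,N)^C .
\]
\end{enumerate}
\end{theorem}

For part (b) we need to trade length for fewer cuts. The following lemma is proved in Appendix~\ref{app:trees}.

\begin{lemma}[Thinning]\label{lem:thin}
Let $B$ have $N_0$ rows, let $q,b,L$ be positive integers, and let $s=\lceil\log_2(2N_0L)\rceil$. If $\ev_B(q,\gamma)\ge(4qb)^L$, then $\ev_B(bLs,\gamma)\ge b^L$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) The upper bound follows from Theorem~\ref{thm:upper} and Fact~\ref{fact:basic}(b), since $2\delta\ge\eps/11$. For the lower bound, apply Theorem~\ref{thm:lower} with $\gamma=5\eps$. Here $\lceil4/\gamma\rceil\le1/\eps$, so $N_0\lceil4/\gamma\rceil^{q_-}\le N$.

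(b) Put $\lambda=\ln N$, $b=\lceil\lambda^{1/4}\rceil$ and $\gamma=\eps/11$. For large $C$ we have $q\le\lambda/(2\ln(55/\eps))$. Part (a), applied at $\eps$ and at $\eps/55$, then gives every inequality except $\overline T\le\ev_B(q,\gamma)^C$.

Let $L\ge0$ be the largest integer with $(4q_+b)^L\le\ev_B(q_+,\gamma)$. The right side is at most $q_+N_0$, so $L\le\log_2(2N_0)$. If $L\ge1$, then $Ls=O(\ln^2(2N_0))\le\lambda^{1/4}/2$. Hence $bLs\le q$, and Lemma~\ref{lem:thin} gives $\ev_B(q,\gamma)\ge b^L$. In any case $\ev_B(q,\gamma)\ge q\ge b$. For large $C$ we also have $b\ge4$ and $n,q_+\le\lambda^3\le b^{12}$. Therefore
\[
\overline T\le n^2(4q_+b)^{L+1}\le b^{24+14(L+1)}\le\ev_B(q,\gamma)^{52}.\qedhere
\]
\end{proof}

\subsection{Polynomial Rates and Local Hidden Sets}

By Fact~\ref{fact:basic}(a), a small set of approximate best responses makes the evasion dimension small. The converse fails, as the examples below show. It becomes true if best responses are only required to be local.

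\begin{definition}
Suppose each action $a$ is given a nonempty list $\Gamma(a)$ of at most $k$ mixed strategies. Then $a$ is a \emph{local $\gamma$-best response} to $v$ if $v(a)>v(z)-\gamma$ for all $z\in\Gamma(a)$. Let $r_B(k,\gamma)$ be the least $r$ such that, for every choice of lists, some set of at most $r$ actions contains a local $\gamma$-best response to every $v\in K(B)$.
\end{definition}

Write $|B|$ for the larger of the numbers of rows and columns of $B$.

\begin{theorem}\label{thm:poly}
For every class $\mathcal G$ of games the following are equivalent, with each polynomial depending only on $\mathcal G$.
\begin{enumerate}
\item[(i)] $T_\eps(B,N)\le\poly(\log N,1/\eps)$ for all $B\in\mathcal G$, $N\ge|B|$ and $\eps\in(0,1]$.
\item[(ii)] $\ev_B(q,\gamma)\le\poly(q,\log|B|,1/\gamma)$ for all $B\in\mathcal G$, $q\ge1$ and $\gamma\in(0,1]$.
\item[(iii)] $r_B(k,\gamma)\le\poly(k,\log|B|,1/\gamma)$ for all $B\in\mathcal G$, $k\ge1$ and $\gamma\in(0,1]$.
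\end{enumerate}
When they hold, Algorithm~\ref{alg} attains a polynomial rate.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:upper} and Fact~\ref{fact:basic}(b) give (ii)$\Rightarrow$(i) and the last claim. Theorem~\ref{thm:lower} with $\eps=\gamma/5$ and $N=|B|\lceil4/\gamma\rceil^q$ gives (i)$\Rightarrow$(ii).

For (iii)$\Rightarrow$(ii), take an evasive sequence, and let $\Gamma(a)$ list a dominating strategy for each of the at most $q+1$ intervals left by $C_a$. Then $a$ is a local $\gamma$-best response to $v_t$ only if $t\in C_a$. Hence $\ev_B(q,\gamma)\le q\,r_B(q+1,\gamma)$. The implication (ii)$\Rightarrow$(iii) is proved in Appendix~\ref{app:local}.
\end{proof}

\subsection{Efficient Implementation}

Algorithm~\ref{alg} keeps state for all $N$ actions. An oracle removes this cost. A \emph{clipped smooth oracle} takes past reward vectors or averages of them $v_i$, specified by their rounds, together with numbers $\lambda_i,\theta_i\ge0$. It returns an action $a$ with probability proportional to
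\[
\exp\Big(\sum_i\lambda_i\,(v_i(a)-\theta_i)_+\Big).
\]
With all $\theta_i=0$, this is the smooth optimization oracle of \citet{bgh}, with Gumbel noise and weighted rounds. The thresholds make it stronger. We count one unit of time for an oracle call, for reading an entry $\ell_t(a)$, and for a real arithmetic operation.

\begin{theorem}\label{thm:eff}
Let $\mathcal G$ satisfy the conditions of Theorem~\ref{thm:poly}. There is an algorithm with a clipped smooth oracle whose horizon $T$ and total running time are $\poly(\log N,1/\eps)$, and which has the following guarantee. In every $N$-row game hiding some $B\in\mathcal G$ with $|B|\le N$, it has $\E\,\Swap_T\le\eps T$ against every oblivious opponent. It depends on $\mathcal G$ only through the polynomial in (ii).
\end{theorem}

The proof is in Appendix~\ref{app:eff}. The oracle's answers can be simulated from past rewards, so Theorem~\ref{thm:lower} also applies to algorithms that use it.

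\subsection{Examples}

If $B$ has rank $d$, then $K(B)$ has a $(\gamma/3)$-net of size at most $(7/\gamma)^d$ in the maximum norm. Taking best responses to the net gives $\ev_B(q,\gamma)\le q(7/\gamma)^d$. So Algorithm~\ref{alg} adapts to low rank without being given an embedding. The next example has no small set of best responses at all.

\begin{proposition}[Opponent-dependent hidden sets]\label{prop:dependent}
Let $\rho\in(0,1]$ and $\eps\le1/5$. If every $v\in K(B)$ has at most $r$ $\rho$-best responses, then $T_\eps(B,N)\le(\log N/\eps)^{O(r/\rho)}$. Conversely, let $\rho=1/8$, $r\ge2$ and $\eps\le1/(16r)$. For all sufficiently large $N$, some such game has $T_\eps(B,N)\ge(c\log N/\log r)^{r-1}$, where $c>0$ is absolute.
\end{proposition}

The last example shows that the cost of not knowing where the game is hidden can be exponential.

\begin{proposition}[The price of hiding]\label{prop:price}
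Let the rows of $B$ be the vertices of the complete binary tree of depth $L$, and let the columns be its leaves. Put $B(u,j)=1-d(u,j)/(2L)$, where $d$ is the tree distance. A learner that is given a game $A$ hiding $B$ can guarantee swap regret $O(\sqrt{LT})$. In contrast, $T_{1/(9L)}(B,N)>2^L$ for $N=2^{L+1}(8L)^3$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:examples}.

\section{Discussion}

The evasion dimension says which hidden games admit fast swap regret, and one algorithm learns all of them. Theorem~\ref{thm:poly} shows that the assumption of a small hidden set was close to the right one. With local best responses in place of dominant actions, it is both necessary and sufficient.

\paragraph{Limitations.}
The characterization concerns learners that are not told where the game is hidden. For a learner that knows the whole matrix, the evasion dimension is only an upper bound, and Proposition~\ref{prop:price} shows that it can be far from tight. We have not optimized the polynomial factors. For $r$ strictly dominant actions, the bound of \citet{bgh} has a better dependence on $\eps$ and no dependence on $N$. As in their work, regret is measured on the learner's distributions. Finally, we do not know whether Theorem~\ref{thm:eff} holds with an unclipped oracle.

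\appendix
\section{Deferred Analysis}

\subsection{Evasive sequences from trees}\label{app:trees}

In this subsection $B$ has $N_0$ rows and $s=\lceil\log_2(2N_0L)\rceil$, so $N_0L4^{-s}\le1/4$. We place a sequence of length $b^L$ on the leaves of the complete $b$-ary tree of depth $L$, and identify each node with its interval of leaves. We use the following union bound twice: if the probabilities of independent events sum to at most $1/4$, then $s$ or more of them occur with probability at most $4^{-s}$.

\begin{lemma}\label{lem:count}
Suppose that, for every action $a$ and level $l\in[L]$, there are fewer than $s$ nodes of level $l$ on which $a$ is not $\gamma$-dominated. Then the sequence is $(bLs,\gamma)$-evasive.
\end{lemma}
\begin{proof}
Mark the root and every internal node on which $a$ is not dominated. At most $Ls$ nodes are marked. Let $C_a$ contain the last leaf of every child of a marked node.

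A nonempty interval that avoids $C_a$ and lies in a marked node lies in one of its children. That child is not a leaf, since such a leaf would be in $C_a$. Descending from the root, we therefore reach an unmarked internal node containing the interval. The action $a$ is dominated on that node.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
Place a $(q,\gamma)$-evasive sequence on a $4qb$-ary tree of depth $L$. Working down from the root, divide the children of each retained node into $b$ groups of $4q$, and retain one uniformly random child from each group. This leaves a $b$-ary tree.

Fix $a$ and $l$, and condition on the choices above level $l$. At most $q$ nodes of level $l$ meet $C_a$. The groups select such a node independently, with probabilities summing to at most $1/4$. So with probability at least $3/4$, for all $a$ and $l$, fewer than $s$ retained nodes of level $l$ meet $C_a$. The action $a$ is dominated on all other nodes, and Lemma~\ref{lem:count} applies.
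\end{proof}

The next lemma builds an evasive sequence from $L$ random strategies, each much harder for a fixed action to match than the one before.

\begin{lemma}\label{lem:ladder}
Let $v\in K(B)$ and mixed strategies $z_1,\dots,z_L$ be random variables on a finite probability space, where $z_l$ takes at most $m_l$ values. Suppose that for every action $a$ and every $l$,
\begin{equation}\label{eq:beta}
\Pr[v(a)>v(z_l)-\gamma]\le\beta_l:=\frac1{16Lb^L\,m_1\cdots m_{l-1}} .
\end{equation}
Then $\ev_B(bLs,\gamma)\ge b^L$.
\end{lemma}
\begin{proof}
Label the tree from the top. Each node $u$ of level $l$ receives a label $z_u$, drawn independently from the law of $z_l$ given that $z_1,\dots,z_{l-1}$ equal the labels of its ancestors. Each leaf $t$ then receives $v_t$, drawn from the law of $v$ given all labels on its path. Every path has the law of $(z_1,\dots,z_L,v)$.

Call $u$ \emph{bad for $a$} if $v_t(a)>v_t(z_u)-\gamma$ for some leaf $t$ in $u$. Otherwise $a$ is $\gamma$-dominated on $u$. Given the labels above level $l$, the nodes of level $l$ are bad for $a$ independently. Their probabilities sum to at most
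\[
\mu_l=\sum_t\max_{a'}\Pr\big[v(a')>v(z_l)-\gamma\ \big|\ z_1,\dots,z_{l-1}\text{ equal the labels on the path to }t\big].
\]
The tuple $(z_1,\dots,z_{l-1})$ takes at most $m_1\cdots m_{l-1}$ values. Each value contributes at most $\beta_l$ to the expectation of each summand, so $\E\mu_l\le1/(16L)$. Hence some $\mu_l$ exceeds $1/4$ with probability at most $1/4$.

For fixed $a$ and $l$, the probability that $\mu_l\le1/4$ and at least $s$ nodes of level $l$ are bad for $a$ is at most $4^{-s}$. So the hypothesis of Lemma~\ref{lem:count} holds with probability at least $1/2$.
\end{proof}

\subsection{Proof of (ii)$\Rightarrow$(iii) in Theorem~\ref{thm:poly}}\label{app:local}

Choose an integer $c\ge1$ such that $\ev_B(q,\gamma)\le(2q\log_2|B|/\gamma)^c$ throughout $\mathcal G$. Fix $B$, $k$, $\gamma$ and the lists $\Gamma$. Put $L=2c$, $s=\lceil\log_2(2N_0L)\rceil$ and $b=\lceil2Ls\log_2|B|/\gamma\rceil+1$, where $B$ has $N_0$ rows. Then
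\begin{equation}\label{eq:short}
\ev_B(bLs,\gamma)<b^L .
\end{equation}
Define $\beta_l$ by \eqref{eq:beta} and $m_l=k\lceil4/(\gamma\beta_l)\rceil$ recursively, and let $p=\beta_L/(2m_L)$. Since $L$ is a constant, $1/p\le\poly(k,\log|B|,1/\gamma)$.

\emph{Claim: for every finitely supported distribution of $v\in K(B)$, some action is a local $2\gamma$-best response with probability greater than $p$.}

Suppose not. For each $l$, build a set $R_l$ as follows. Start with one action, and keep adding any action $a$ for which
\[
\Pr\big[v(a)>\textstyle\max_{R_l}v+\gamma\big]>\beta_l/2 .
\]
Each addition raises $\E\max_{R_l}v$ by more than $\gamma\beta_l/2$, so the process stops with $|R_l|\le m_l/k$. Let $z_l$ maximize $v(z)$ over $z\in\bigcup_{a\in R_l}\Gamma(a)$. It takes at most $m_l$ values.

Except with probability $|R_l|p\le\beta_l/2$, no member of $R_l$ is a local $2\gamma$-best response. In that case $v(z_l)\ge\max_{R_l}v+2\gamma$. Together with the stopping rule, this gives \eqref{eq:beta}. Lemma~\ref{lem:ladder} now contradicts \eqref{eq:short}, which proves the claim.

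Let $V$ be the set of averages of $d=\lceil2\gamma^{-2}\ln(4|B|)\rceil$ columns of $B$, with repetition, so $|V|\le|B|^d$. By sampling and Hoeffding's inequality, as in \citet{lmm}, every point of $K(B)$ is within $\gamma/2$ of $V$ in the maximum norm. Apply the claim repeatedly to the uniform distribution on the points of $V$ not yet covered. After at most $1+d\ln|B|/p$ steps, the chosen actions include a local $2\gamma$-best response to every point of $V$. They therefore include a local $3\gamma$-best response to every point of $K(B)$. Thus $r_B(k,3\gamma)\le1+d\ln|B|/p$. \qed

\subsection{Proof of Theorem~\ref{thm:eff}}\label{app:eff}

Put $\delta=\eps/15$ and $\gamma=\delta/2$, and take $n$ from \eqref{eq:params}. The horizon is $T=nE$, where $E$ is a power of two chosen below. The opponent is oblivious, so the epoch averages $v_1,\dots,v_E$ are fixed in advance. By Fact~\ref{fact:basic}(b), $\ev_A(q,\gamma)\le(2q\log_2N/\gamma)^c$. Choose $L,s,b$ as in Appendix~\ref{app:local}, with $N$ in place of $N_0$ and $|B|$. Then \eqref{eq:short} holds for $A$.

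\paragraph{Drawing candidates.}
For $\alpha\in(0,1)$, we construct sets $R(e)$, each available before epoch $e$, such that with probability at least $1-\delta/L$,
\begin{equation}\label{eq:sat}
\sum_{e=1}^E\big(v_e(a)-\textstyle\max_{R(e)}v_e\big)_+\le2\alpha E\qquad\text{for all }a.
\end{equation}
Split the epochs into $J$ equal blocks, and run $h=\lceil1/\alpha\rceil$ copies of Hedge that take one step per block. At the start of a block, copy $i$ draws an action $a_i$. Set $R(e)=\{a_1,\dots,a_h\}$ throughout the block. The gain of action $a$ for copy $i$ is the block average of $(v_e(a)-\theta_{e,i})_+$, where $\theta_{e,1}=0$ and $\theta_{e,i}=\max_{i'<i}v_e(a_{i'})$. Each draw takes one oracle call.

The gain vectors of copy $i$ do not depend on its own draws. By Fact~\ref{fact:hedge} and Hoeffding's inequality, there is a power of two $J=O(\alpha^{-2}\ln(NLh/\delta))$ for which, with probability at least $1-\delta/L$, every copy has realized average regret at most $\alpha$. In each block the realized gains of the copies telescope to at most $1$. So some copy has average gain at most $\alpha$, and for that copy every action has average gain at most $2\alpha$. This implies \eqref{eq:sat}. In all, at most $hJ$ actions are drawn.

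\paragraph{The algorithm.}
Let $k=n\lceil\log_2(4T)\rceil$. For $l=1,\dots,L$, define $\beta_l$ by \eqref{eq:beta} and run the construction with $\alpha_l=\delta\gamma\beta_l/2$. Call the resulting sets $R_l(e)$, let $u_l$ be the corresponding value of $hJ$, and put $m_l=ku_l$. Every $u_l$ is polynomial in $k$, $\log N$ and $1/\eps$. Since $k$ is logarithmic in $E$, we can choose $E=\poly(\log N,1/\eps)$ with $E\ge n\sum_lu_l$. In particular, every $J$ divides $E$.

Run Algorithm~\ref{alg} with three changes.
\begin{enumerate}
\item An action has capacity $0$ and no state until it is first drawn. It then receives capacity $1$.
\item Misses cause no doubling, and appear only in the analysis.
\item The values $\ell_t(z_a)$ fed to $\mathcal B$ are estimated from fresh samples of $z_a$. The oracle provides these samples with all thresholds zero.
\end{enumerate}
Polynomially many samples make all estimates $\delta$-accurate with probability at least $1-\delta$. The learner $\mathcal B$ is now ordinary Hedge on the drawn actions, so the running time is polynomial.

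\paragraph{Analysis.}
Assume that all estimates are accurate and that \eqref{eq:sat} holds for every $l$. This has probability at least $1-2\delta$. The total capacity satisfies $W\le\sum_lu_l+T/n^2\le2T/n^2$. So each drawn action has at most $\log_2(4T)$ stages and at most $k$ challengers. Estimation adds $2\delta T$ to the bound in the proof of Lemma~\ref{lem:regret}, and there is no incomplete epoch. Hence $\Swap_T\le12\delta T+nM$.

Suppose that $M\ge\delta E$. Let $e$ be a uniformly random miss, let $v=v_e$, and let $z_l$ be the challenger in epoch $e$ of the best action in $R_l(e)$. Then $z_l$ takes at most $m_l$ values. In a miss no drawn action lies in $G$, so $v(z_l)\ge\max_{R_l(e)}v+2\gamma$. By \eqref{eq:sat}, for each $a$ at most $2\alpha_lE/\gamma=\delta\beta_lE$ misses satisfy $v(a)>v(z_l)-\gamma$. Thus \eqref{eq:beta} holds, and Lemma~\ref{lem:ladder} contradicts \eqref{eq:short}.

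It follows that $nM<\delta T$ and $\Swap_T\le13\delta T$. The failure event adds at most $2\delta T$ in expectation. \qed

\subsection{The examples}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:dependent}]
\emph{Upper bound.} Let $v_1,\dots,v_S$ be $(q,\gamma)$-evasive, so $S\le qN$. If $v(z)\ge v(a)+\gamma$, then an action drawn from $z$ is strictly better than $a$ with probability at least $\gamma$. By sampling from the dominating strategies, we can therefore give each $a$ a list of at most $k=(q+1)\lceil\gamma^{-1}\ln(2qN)\rceil$ actions that contains a strictly better action for every $t\notin C_a$.

For a partition of $[S]$, let $\Psi=\sum_Y\frac{|Y|}S\max\bar v_Y\in[0,1]$, where $\bar v_Y$ is the average over the part $Y$. Refine the partition as follows. In each part $Y$, let $a_0$ maximize $\bar v_Y$. Each $t\in Y$ follows a walk $a_0,a_1,\dots,a_r$, moving at each step to a listed action that is strictly better under $v_t$. The index $t$ is \emph{stuck} if $t\in C_{a_i}$ for some $i<r$. At most $qk^r$ indices of $Y$ are stuck, and they form one new part. Group the others by their walks, into at most $k^r$ parts.

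On a part $Y'$ of the second kind, $\bar v_{Y'}(a_0)<\dots<\bar v_{Y'}(a_r)$. If $a_0$ were a $\rho$-best response to $\bar v_{Y'}$, there would be $r+1$ of them. Hence $\max\bar v_{Y'}\ge\bar v_{Y'}(a_0)+\rho$. The refinement thus raises $\Psi$ by at least $\rho$ times the fraction of indices that are not stuck.

Start with one part and refine $J=\lfloor2/\rho\rfloor+1$ times. If $S\ge2q(k^r+1)^J$, each refinement raises $\Psi$ by at least $\rho/2$, which is impossible. So $\ev_B(q,\gamma)<2q(k^r+1)^J$. Now apply Theorem~\ref{thm:upper} and Fact~\ref{fact:basic}(b).

\emph{Lower bound.} Let the rows be the nodes of the $b$-ary tree of depth $L=r-1$, where $b\ge2$, and let the columns be its leaves. A node of depth $l$ earns $(3+l/L)/4$ on the leaves in its subtree and $0$ elsewhere. The root always earns $3/4$, so the subtree of any $\frac18$-best response has probability greater than $1/2$. Such nodes lie on one path, and there are at most $r$ of them.

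List the leaves from left to right. Outside its subtree, a node is dominated by the root. Inside the subtree of one of its children, it is dominated by that child with margin $1/(4L)$. For an internal node, cut at the first leaf of each child and at its own last leaf. For a leaf, cut at the leaf itself. This shows $\ev_B(b+1,1/(4L))\ge b^L$. By Theorem~\ref{thm:lower}, $T_\eps(B,N)>b^{r-1}$ whenever $N\ge b^r(16r)^{b+1}$. For large $N$ we may take $b=\Omega(\log N/\log r)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:price}]
\emph{Lower bound.} List the leaves from left to right. A vertex $u$ is beaten by $1/(2L)$ by its neighbor in the direction of the current leaf. With the cuts of the previous proof, this direction is constant on each interval that avoids $C_u$. So $\ev_B(3,1/(2L))\ge2^L$, and Theorem~\ref{thm:lower} applies.

\emph{Upper bound.} A learner that knows $A$ can ignore the dominated rows, so it suffices to play $B$. View the tree as a metric space with unit edges, and start a particle at the root. When the particle is at $p$, play each vertex $u$ with probability $\psi_u(p)=(1-d(p,u))_+$. After round $t$, take the leaves $j$ in turn, and move toward $j$ at unit speed for time $\eta y_t(j)$, waiting if the particle arrives.

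Let $p(\tau)$ and $j(\tau)$ be the position and the target at time $\tau\in[0,\eta T]$. The vector $\psi(p)$ changes by at most $2\eta$ in $\ell_1$ norm during one round. So a swap function $\phi$ gains at most
\[
2\eta T+\frac1\eta\sum_u\int_0^{\eta T}\psi_u(p(\tau))\,\frac{d(u,j(\tau))-d(\phi(u),j(\tau))}{2L}\,d\tau .
\]
Fix $u$ with $\phi(u)\ne u$. Let $\chi=1$ on the component of the tree minus $u$ that contains $\phi(u)$, and $\chi=-1$ elsewhere. Then $d(u,j)-d(\phi(u),j)\le\chi(j)\,d(u,\phi(u))$. Define
\[
F(p)=\chi(p)\int_0^{d(p,u)}(1-\xi)_+\,d\xi .
\]
For almost every $\tau$ we have $\frac{d}{d\tau}F(p(\tau))\ge\psi_u(p(\tau))\chi(j(\tau))$. Indeed, the derivative is at most $\psi_u$ in absolute value. When $\chi(j)=1$ and $d(p,u)<1$, the signed distance $\chi(p)d(p,u)$ grows at unit rate, so the derivative equals $\psi_u$.

Since $d(u,\phi(u))\le2L$, the integral for $u$ is at most $\big(F(p(\eta T))-F(p(0))\big)_+\le1$. This difference vanishes unless the path from the root to $p(\eta T)$ passes at distance less than $1$ from $u$. At most $L+1$ vertices have that property. The swap regret is therefore at most $2\eta T+(L+1)/\eta$, and we take $\eta=\sqrt{L/T}$.
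\end{proof}

\end{document}
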